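# Asymptotically sharp worst-case rates for a variant of the greedy block Kaczmarz algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract:** The VGBK algorithm of Zhang, Yin and Jiang solves a consistent linear system by cycling through $s$ blocks of rows and selecting rows greedily inside each block. Its known error estimate contains an uncontrolled factor that depends on the iterate. For every partition with $s\ge2$ and every threshold $\alpha\in(0,1]$, we bound the relative squared error by $4e^{-k/T}$ with an explicit $T$. For blocks of equal Frobenius norm,
$$T\le\Big(\kappa_F+\sqrt{(s^2-1)/12}\;\kappa\Big)^2+s^2/8,$$
where $\kappa$ and $\kappa_F$ are the spectral and scaled condition numbers. We also construct matching examples. Over systems with arbitrarily many unit rows, equal block sizes, and given bounds on the condition number and stable rank, the estimate is asymptotically exact as these two bounds grow, provided that $\alpha$ exceeds an explicit small value. In this worst-case sense, the optimal number of blocks is asymptotic to the square root of twelve times the stable rank.

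**Keywords:** linear system; greedy block Kaczmarz method; row partition; worst-case convergence rate; stable rank

**Mathematics Subject Classification:** 65F10, 65F20, 15A06

## 1. Introduction

We consider a consistent linear system
$$Ax=b,\tag{1.1}$$
where $A\in\mathbb R^{m\times n}$ has no zero rows, and seek its least-norm solution $x_*=A^\dagger b$. Let $\sigma_{\max}(\cdot)$ and $\sigma_{\min}(\cdot)$ denote the largest and the smallest nonzero singular value. The two condition numbers and the stable rank of $A$ are
$$\kappa=\frac{\sigma_{\max}(A)}{\sigma_{\min}(A)},\qquad \kappa_F=\frac{\|A\|_F}{\sigma_{\min}(A)},\qquad \operatorname{sr}(A)=\frac{\kappa_F^2}{\kappa^2}.$$
We call $T$ a *time constant* of an iteration if its relative squared error after $k$ steps is $O(e^{-k/T})$.

The Kaczmarz algorithm [8] projects onto the hyperplanes of (1.1) in cyclic order. Strohmer and Vershynin [16] show that a random order gives the time constant $\kappa_F^2$ in expectation. For the cyclic order, rates are obtained by Mandel [10], Oswald and Zhou [15], Sun and Ye [17], and recently Yu and Diakonikolas [19]. Feshchenko [7] determines, to first order in the ill-conditioned limit, the worst contraction in one sweep of exact projections onto subspaces.

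Block methods use several rows at once. Randomized versions are analyzed by Needell and Tropp [12] and Necoara [11]. The greedy rule of Bai and Wu [1] has led to the deterministic block methods of Niu and Zheng [13], Chen and Huang [4], and Xiao et al. [18], all of which inspect the whole residual at every step. Zhang, Yin and Jiang [20] avoid this cost in their VGBK algorithm, which inspects one block of a fixed partition per step. Their theorem gives no uniform contraction factor, and they leave open the theoretical choice of the number of blocks $s$ and the threshold $\alpha$. A sweep of VGBK is in general nonlinear and discontinuous, so there is no iteration matrix to analyze.

In this work, we obtain the following results.

- For every partition with $s\ge2$ and every $\alpha\in(0,1]$, VGBK has an explicit time constant (Theorem 2). For blocks of equal Frobenius norm and $s\le\sqrt{12\operatorname{sr}(A)}$, it is at most $6\kappa_F^2$.
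- For unit rows, equal block sizes, unrestricted $m$ and $\alpha$ not too small, this time constant is asymptotically the worst possible one as the condition number and stable rank grow (Theorem 4 and Corollary 1). This determines the asymptotically optimal $s$ in the worst case.
- A second estimate exploits well-conditioned blocks (Theorem 3). Its order is attained by matrices with condition number below $1.6$ and four unit rows per block (Example 2).

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $A^{(i)}$ is the $i$th row of $A$, and $A_{\mathcal I}$ is the submatrix with row set $\mathcal I$. We write $u_k=x_k-x_*$ and $d_k=x_{k+1}-x_k$. Singular values without an argument refer to $A$. A *sweep* consists of $s$ consecutive iterations.

Section 2 recalls the algorithm and the closest estimates. Upper bounds are proved in Section 3, and lower bounds in Section 4. Section 5 concludes.

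## 2. The VGBK algorithm and known convergence results

### 2.1. The VGBK algorithm

Let $\tau_0,\dots,\tau_{s-1}$ be a partition of $\{1,\dots,m\}$ into nonempty sets. The experiments in [20] use
$$\tau_j=\{i: i\equiv j+1 \pmod s\}.\tag{2.1}$$
We read block indices modulo $s$ and abbreviate $A_k=A_{\tau_k}$ and $b_k=b_{\tau_k}$.

**Algorithm 1** The VGBK algorithm [20]

Given $x_0$ and $\alpha\in(0,1]$, do the following for $k=0,1,\dots$

1. Compute $r_k=b_k-A_kx_k$. If $r_k=0$, set $x_{k+1}=x_k$ and skip the remaining steps.
2. Compute $\varepsilon_k=\alpha\max_{i\in\tau_k}|r_k^{(i)}|^2/\|A^{(i)}\|^2$.
3. Set $\mathcal I_k=\{i\in\tau_k:|r_k^{(i)}|^2\ge\varepsilon_k\|A^{(i)}\|^2\}$.
4. Let $c_k$ agree with $r_k$ on $\mathcal I_k$ and vanish elsewhere.
5. Set $x_{k+1}=x_k+\dfrac{c_k^Tr_k}{\|A_k^Tc_k\|^2}A_k^Tc_k$.

The convention in Step 1 covers the only case in which Step 5 is undefined. Let $P_k$ be the orthogonal projector onto $\operatorname{range}(A_k^T)$. The error estimate of [20] is as follows.

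**Theorem 1** ([20, Theorem 4]). *If $x_0\in\operatorname{range}(A^T)$ and $r_k\ne0$, then*
$$\|u_{k+1}\|^2\le\Big(1-\alpha\,\omega_k\frac{\sigma_{\min}^2(A_k)}{\sigma_{\max}^2(A_{\mathcal I_k})}\frac{\|A_{\mathcal I_k}\|_F^2}{\|A_k\|_F^2}\Big)\|u_k\|^2,\qquad \omega_k=\frac{\|P_ku_k\|^2}{\|u_k\|^2}.\tag{2.2}$$

If a block has smaller rank than $A$, then $\omega_k$ may be zero or arbitrarily small. Hence (2.2) does not by itself supply a linear rate.

### 2.2. Estimates for related algorithms

For $s=1$, Algorithm 1 is the FGBK algorithm of [18] with $p=2$. The estimate there yields the a priori time constant $\kappa_F^2/\alpha$.

For $s=m$, it is the classical Kaczmarz algorithm. With unit rows, Sun and Ye [17] obtain the time constant $m^2\kappa^2$ and show that this order is attained by nearly parallel rows. Yu and Diakonikolas [19] improve it to $m^2\kappa^2/2$, and give finer bounds in terms of row correlations. By [15, 19], $O(\sigma_{\max}^4\log^2(2m)/\sigma_{\min}^2)$ sweeps also suffice to halve the error.

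Cyclic outer control combined with greedy inner control is studied by Kolobov, Reich and Zalas [9] for fixed point problems; see [2] for extrapolated steps. Their Theorem 17 gives, for fixed weights and relaxation parameters, a time constant of order $s^2$ times the squared linear regularity constant. For unit rows the regularity constant is at most $\kappa_F$, though it can be smaller. In terms of singular values, this gives $O(s^2\kappa_F^2)$.

## 3. Convergence rates of the VGBK algorithm

A single step of VGBK may make no progress, so we study the whole sequence of errors. Short steps force both a slowly varying error and small block residuals. We show that these two properties are incompatible unless the error is small.

Define
$$\mu_s=\sqrt{\frac{s^2-1}{12}},\qquad \nu_s=\frac1{4\sin^2(\pi/2s)},$$
$$L=\max_j\ \min\Big\{\|A_j\|_F^2,\ \ \sigma_{\max}^2(A_j)\Big(1+\frac{\alpha\|A_j\|_F^2}{\min_{i\in\tau_j}\|A^{(i)}\|^2}\Big)\Big\}.$$
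For $s\ge2$, concavity gives $\sin(\pi/2s)\ge\sqrt2/s$. Therefore
$$\tfrac12\le\nu_s\le s^2/8\le2\mu_s^2.\tag{3.1}$$

**Theorem 2.** *Let (1.1) be consistent with no zero rows, and let $x_0\in\operatorname{range}(A^T)$. For every partition into $s\ge2$ blocks and every $\alpha\in(0,1]$, Algorithm 1 satisfies*
$$\|x_k-x_*\|\le2\Big(1-\frac1{2T}\Big)^k\|x_0-x_*\|,\qquad k\ge0,\tag{3.2}$$
*where*
$$T=\Big(\frac{\sqrt{sL}}{\sigma_{\min}}+\mu_s\kappa\Big)^2+\nu_s.$$
*In particular, $\|u_k\|^2\le4e^{-k/T}\|u_0\|^2$. If the blocks have equal Frobenius norms, then*
$$T\le(\kappa_F+\mu_s\kappa)^2+\nu_s.\tag{3.3}$$

The proof uses two lemmas. The first contains all that we need about the greedy step.

**Lemma 1.** *For all $k\ge 0$, we have $u_k\in\operatorname{range}(A^T)$, $d_k\in\operatorname{range}(A_k^T)$, and*
$$d_k^Tu_{k+1}=0,\qquad \|A_ku_k\|^2\le L\|d_k\|^2.\tag{3.4}$$

*Proof.* The range statements follow from Step 5. Since $r_k=-A_ku_k$, (3.4) is trivial when $r_k=0$. Otherwise,
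$$-(A_k^Tc_k)^Tu_k=c_k^Tr_k=\|c_k\|^2>0.$$
Thus $A_k^Tc_k\ne0$, and $u_{k+1}$ is the orthogonal projection of $u_k$ onto $(A_k^Tc_k)^\perp$. This gives the orthogonality in (3.4), and
$$\|d_k\|^2=\frac{\|c_k\|^4}{\|A_k^Tc_k\|^2}\ge\frac{\|c_k\|^2}{\sigma_{\max}^2(A_{\mathcal I_k})}.\tag{3.5}$$
The selection rule implies
$$\|c_k\|^2\ge\varepsilon_k\|A_{\mathcal I_k}\|_F^2,\qquad \|r_k\|^2-\|c_k\|^2\le\varepsilon_k\big(\|A_k\|_F^2-\|A_{\mathcal I_k}\|_F^2\big).\tag{3.6}$$
Eliminating $\varepsilon_k$ and using (3.5), we obtain
$$\|r_k\|^2\le\frac{\|A_k\|_F^2\,\sigma_{\max}^2(A_{\mathcal I_k})}{\|A_{\mathcal I_k}\|_F^2}\|d_k\|^2\le\|A_k\|_F^2\|d_k\|^2.\tag{3.7}$$
Moreover, $\mathcal I_k$ contains a row attaining the maximum in Step 2. Hence $\varepsilon_k\le\alpha\|c_k\|^2/\min_{i\in\tau_k}\|A^{(i)}\|^2$. Inserting this in the second inequality of (3.6) and using (3.5) gives the other bound in the definition of $L$. □

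For a finitely supported sequence $w=(w_k)_{k\in\mathbb Z}$ of vectors, put
$$\|w\|^2=\sum_k\|w_k\|^2,\qquad \|\nabla w\|^2=\sum_k\|w_{k+1}-w_k\|^2,\qquad |w|_A^2=s\sum_k\|A_kw_k\|^2.$$
The next lemma is in the spirit of the discrete Wirtinger inequalities of [6]. Its proof uses the classical Floquet decomposition for periodic operators.

**Lemma 2.** *If $s\ge2$ and $w$ is finitely supported with values in $\operatorname{range}(A^T)$, then*
$$\|w\|^2\le\Big(\frac{|w|_A}{\sigma_{\min}}+\mu_s\kappa\|\nabla w\|\Big)^2+\nu_s\|\nabla w\|^2.$$

*Proof.* Choose a multiple $N$ of $s$ such that the support of $w$ lies in $N-1$ consecutive integers. Regarding $w$ as a sequence on $\mathbb Z/N\mathbb Z$ changes none of the three quantities. Let $\Xi=(2\pi/N)\mathbb Z\cap(-\pi/s,\pi/s]$. The discrete Fourier expansion of $w$ can be grouped as
$$w=\sum_{\xi\in\Xi}w^\xi,\qquad w_k^\xi=N^{-1/2}\sum_{l=0}^{s-1}e^{\mathrm ik(\xi+2\pi l/s)}y_{\xi,l},$$
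where each $y_{\xi,l}$ lies in the complexification of $\operatorname{range}(A^T)$.

The shift by $s$ preserves $|\cdot|_A$ and multiplies $w^\xi$ by $e^{\mathrm is\xi}$. These multipliers are distinct, so the $w^\xi$ are orthogonal for the associated semi-inner product. Together with Parseval's identity, this gives
$$|w|_A^2=\sum_\xi|w^\xi|_A^2,\qquad \|w\|^2=\sum_{\xi,l}\|y_{\xi,l}\|^2,\qquad \|\nabla w\|^2=\sum_\xi E_\xi,$$
where
$$E_\xi=\sum_l\lambda_l(\xi)\|y_{\xi,l}\|^2,\qquad \lambda_l(\xi)=4\sin^2(\xi/2+\pi l/s).$$

Fix $\xi$, and write $a_l=\|y_{\xi,l}\|$ and $\lambda_l=\lambda_l(\xi)$. The $l$th Fourier mode in $w^\xi$ has seminorm $\|Ay_{\xi,l}\|$. By the triangle inequality,
$$\sigma_{\min}a_0\le|w^\xi|_A+\sigma_{\max}\sum_{l\ge1}a_l.$$
We also have $\sigma_{\min}a_0\le\sigma_{\max}a_0$. Consequently,
$$\sigma_{\min}a_0\le|w^\xi|_A+\sigma_{\max}\zeta,\qquad \zeta=\min\Big\{a_0,\sum_{l\ge1}a_l\Big\}.\tag{3.8}$$

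We claim that $\zeta^2\le\mu_s^2E_\xi$. Put $S=\sum_{l\ge1}\lambda_l^{-1}$. The Cauchy–Schwarz inequality gives
$$E_\xi\ge\lambda_0a_0^2+S^{-1}\Big(\sum_{l\ge1}a_l\Big)^2\ge(\lambda_0+S^{-1})\zeta^2.$$
For $\xi\ne0$, the classical identity $\sum_{l=0}^{s-1}\csc^2(x+\pi l/s)=s^2\csc^2(sx)$ shows that $1+\lambda_0S=1/F$, where
$$F=\frac{\sin^2(s\xi/2)}{s^2\sin^2(\xi/2)}=\frac1{s^2}\sum_{p,q=0}^{s-1}\cos((p-q)\xi).$$
Since $|\sin jx|\le|j||\sin x|$ for integers $j$, it follows that
$$\frac1{\lambda_0+S^{-1}}=\frac{1-F}{\lambda_0}=\frac1{2s^2}\sum_{p,q}\frac{\sin^2((p-q)\xi/2)}{\sin^2(\xi/2)}\le\frac1{2s^2}\sum_{p,q}(p-q)^2=\mu_s^2.$$
Letting the real variable $\xi$ tend to zero in this formula gives
$$\sum_{l=1}^{s-1}\frac1{4\sin^2(\pi l/s)}=\mu_s^2,\tag{3.9}$$
which covers $\xi=0$ and proves the claim.

Minkowski's inequality applied to (3.8) now yields
$$\Big(\sum_\xi\|y_{\xi,0}\|^2\Big)^{1/2}\le\frac{|w|_A}{\sigma_{\min}}+\mu_s\kappa\|\nabla w\|.$$
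For $l\ge1$ we have $\lambda_l(\xi)\ge1/\nu_s$, so $\sum_\xi\sum_{l\ge1}\|y_{\xi,l}\|^2\le\nu_s\|\nabla w\|^2$. Adding the two contributions to $\|w\|^2$ proves the lemma. □

*Proof of Theorem 2.* Fix $K\ge1$. We may assume $u_K\ne0$. By (3.4), the norms $\|u_k\|$ are nonincreasing, so $u_0,\dots,u_K$ are all nonzero.

Given $g=(g_0,\dots,g_K)^T\in\mathbb R^{K+1}$, put $f_k=g_k/\|u_k\|$ for $0\le k\le K$ and $f_{K+1}=0$. Let $w_k=f_ku_k$ for $0\le k\le K$, and $w_k=0$ otherwise. For $0\le k\le K$,
$$w_{k+1}-w_k=(f_{k+1}-f_k)u_{k+1}+f_kd_k,$$
and the two terms are orthogonal by (3.4). Therefore
$$\|A_kw_k\|^2\le Lf_k^2\|d_k\|^2\le L\|w_{k+1}-w_k\|^2.$$
Thus $|w|_A\le\sqrt{sL}\,\|\nabla w\|$, and Lemma 2 gives
$$\|w\|^2\le T\|\nabla w\|^2.\tag{3.10}$$

Let $J$ be the symmetric tridiagonal matrix, indexed by $0,\dots,K$, with zero diagonal and
$$J_{k,k+1}=\frac{\|u_{k+1}\|}{2\|u_k\|}.$$
Since $u_k^Tu_{k+1}=\|u_{k+1}\|^2$, we have
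$$\|w\|^2=\|g\|^2,\qquad \|\nabla w\|^2=2\|g\|^2-2g^TJg.$$
As $g$ is arbitrary, (3.10) shows that all eigenvalues of $J$ are at most $\rho=1-1/(2T)$. Here $\rho>0$ by (3.1). Conjugation by $\operatorname{diag}((-1)^k)$ turns $J$ into $-J$, so $\|J\|\le\rho$.

We finish with a Chebyshev argument of the kind used for Markov chains and band matrices [3, 5]. The Chebyshev polynomial $C_K$ has leading coefficient $2^{K-1}$ and is bounded by $1$ on $[-1,1]$. Hence $\|C_K(J/\rho)\|\le1$. The $(K,0)$ entry of $J^j$ vanishes for $j<K$, so
$$1\ge\big[C_K(J/\rho)\big]_{K,0}=\frac{2^{K-1}}{\rho^K}\prod_{k=0}^{K-1}\frac{\|u_{k+1}\|}{2\|u_k\|}=\frac{\|u_K\|}{2\rho^K\|u_0\|}.$$
This is (3.2). For blocks of equal Frobenius norm, $sL\le\|A\|_F^2$, which gives (3.3). □

**Remark 1.** Theorem 2 has the same hypotheses on the system as Theorem 1, but involves neither $\omega_k$ nor $\mathcal I_k$ nor $\sigma_{\min}(A_k)$. The first inequality in (3.7) also shows that (2.2) holds without the factor $\alpha$. Multiplying an entire block of equations by a nonzero scalar does not change the iterates. Hence (3.3) applies to any partition, with the condition numbers of the matrix whose blocks are scaled to equal Frobenius norm.

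The term $\mu_s\kappa$ accounts for many successive steps pointing in similar directions. This effect is limited when the row spaces of the blocks overlap little. The next result adapts the dyadic argument behind the logarithmic bounds in [14, 15] to the greedy step.

**Theorem 3.** *Under the assumptions of Theorem 2, let $\gamma\in[1,s]$ satisfy $\|P_0+\dots+P_{s-1}\|\le\gamma$. Then, for all $k\ge0$,*
$$\|u_{k+s}\|^2\le\Bigg(1-\frac{\sigma_{\min}^2}{\big(\sqrt L+\sigma_{\max}\sqrt\gamma\,(5+\log_2(s/\gamma))\big)^2}\Bigg)\|u_k\|^2.$$
*One may always take $\gamma=\min\{s,\ \sigma_{\max}^2(A)/\min_j\sigma_{\min}^2(A_j)\}$.*

*Proof.* The last assertion follows from $P_j\preceq I$ and $P_j\preceq A_j^TA_j/\sigma_{\min}^2(A_j)$. After a cyclic relabeling of the blocks we may assume $k=0$. Put
$$E=\sum_{j=0}^{s-1}\|d_j\|^2=\|u_0\|^2-\|u_s\|^2.$$
By Lemma 1 and the triangle inequality,
$$\sigma_{\min}\|u_0\|\le\|Au_0\|\le\sqrt{LE}+\Big(\sum_{j=0}^{s-1}\|A_j(u_j-u_0)\|^2\Big)^{1/2}.\tag{3.11}$$

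For $\mathcal J\subset\{0,\dots,s-1\}$, let $y_{\mathcal J}=\sum_{i\in\mathcal J}d_i$. Applying the Cauchy–Schwarz inequality to $\|y_{\mathcal J}\|^2=\sum_{i\in\mathcal J}(P_iy_{\mathcal J})^Td_i$ gives
$$\|y_{\mathcal J}\|^2\le\min\{|\mathcal J|,\gamma\}\sum_{i\in\mathcal J}\|d_i\|^2.$$

The binary expansion of $j$ splits $\{0,\dots,j-1\}$ into dyadic intervals $\mathcal J_\ell(j)$, each empty or of length $2^\ell<s$. Distinct intervals of the same level $\ell$ are disjoint. Grouping the indices $j$ by their interval and using $\sum_j\|A_jy\|^2\le\sigma_{\max}^2\|y\|^2$, we obtain
$$\sum_j\|A_jy_{\mathcal J_\ell(j)}\|^2\le\sigma_{\max}^2\min\{2^\ell,\gamma\}E.$$
Thus the last term of (3.11) is at most $\sigma_{\max}\sqrt E\sum_{2^\ell<s}\min\{2^\ell,\gamma\}^{1/2}$. The levels with $2^\ell\le\gamma$ contribute less than $4\sqrt\gamma$ to this sum. There are at most $1+\log_2(s/\gamma)$ other levels, each contributing $\sqrt\gamma$. Solving (3.11) for $E$ proves the theorem. □

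Table 1 compares (3.3) with the bounds of Section 2 that depend only on $s$, $\alpha$, $\kappa$ and $\kappa_F$. For single-row blocks, the bounds of [15, 19] that use further information can be smaller.

**Table 1.** Time constants for unit rows and blocks of equal size.

| Method | Rows inspected per step | Time constant |
|---|---|---|
| FGBK [18] | $m$ | $\kappa_F^2/\alpha$ |
| Classical Kaczmarz [19] ($s=m$) | $1$ | $s^2\kappa^2/2$ |
| Double-layer projections [9] | $m/s$ | $O(s^2\kappa_F^2)$ |
| VGBK [20] | $m/s$ | depends on $\omega_k$ |
| VGBK, Theorem 2 | $m/s$ | $(\kappa_F+s\kappa/\sqrt{12})^2+s^2/8$ |

If $2\le s\le\sqrt{12\operatorname{sr}(A)}$, then $\mu_s\kappa\le\kappa_F$, and (3.1) and (3.3) give $T\le6\kappa_F^2$. In this range VGBK keeps the order $\kappa_F^2$ of the unpartitioned guarantee, while inspecting a fraction $1/s$ of the rows per step.

## 4. Worst-case examples

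In this section, we construct systems on which the iterates are known exactly. Let $e_0,\dots,e_{s-1}$ be the standard basis of $\mathbb R^s$, and let $U$ be the cyclic shift $Ue_j=e_{j+1}$. The unit Fourier vectors diagonalize $U$. On the $l$th of them, $(I-U)^T(I-U)$ has eigenvalue $\lambda_l=4\sin^2(\pi l/s)$.

### 4.1. Sharpness and the choices of $s$ and $\alpha$

In the following construction, a small fraction of each block steers the error along a prescribed orbit. The other rows determine the singular values but stay below the threshold.

**Theorem 4.** *Let $s\ge2$ and $n>D\ge2$. Let*
$$\sigma_1=\dots=\sigma_D\ge\sigma_{D+1}\ge\dots\ge\sigma_n>0,\qquad\sum_i\sigma_i^2=1,$$
*and let $\alpha\in[\sigma_n^2,1]$. Put $\mu=\mu_s$ if $s\le D+1$, and $\mu=(1-\frac5{4D})^{1/2}\mu_s$ otherwise.*

*There are consistent systems with $n$ unknowns, unit rows and $m$ divisible by $s$, for which the singular values of $A/\sqrt m$ are arbitrarily close to $\sigma_1,\dots,\sigma_n$, and for which Algorithm 1 with the partition (2.1) and $x_0=0$ satisfies*
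$$\|u_k\|=\Big(1-\frac1{2T'}\Big)^k\|u_0\|>0\quad(k\ge0),\qquad\text{with}\quad T'\ge(\kappa_F+\mu\kappa)^2.$$

For $s\le D+1$, this lower bound differs from (3.3) only by $\nu_s$, which does not depend on the conditioning.

*Proof.* **Step 1: the space.** If $s\le D+1$, let $\mathcal K=\{1,\dots,s-1\}$. Otherwise let $\mathcal K=\{l,s-l:1\le l\le\lfloor D/2\rfloor\}$. Put $D'=|\mathcal K|\le D$ and $\chi^2=\sum_{l\in\mathcal K}\lambda_l^{-1}$.

We have $\chi\ge\mu$. In the first case this is (3.9). In the second, $\sum_{l>q}l^{-2}\le1/(q+\frac12)$ gives
$$\chi^2\ge\frac{s^2}{2\pi^2}\Big(\frac{\pi^2}6-\frac2D\Big)\ge\frac{s^2}{12}\Big(1-\frac5{4D}\Big).$$

Let $f\in\mathbb R^s$ be the constant unit vector. Let $V\perp f$ be the real $U$-invariant subspace with frequencies in $\mathcal K$, and let $P_V$ be its orthogonal projector. Identify $\mathbb R^n$ with the orthogonal sum
$$\operatorname{span}\{f\}\oplus V\oplus\operatorname{span}\{q_{D'+1},\dots,q_{n-1}\},$$
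where the $q_i$ are additional orthonormal vectors, and extend $U$ by $Uq_i=q_i$. The vector $h=\sqrt s\,P_Ve_0$ satisfies
$$\|h\|^2=D',\qquad\sum_{j=0}^{s-1}U^jh=0,\qquad\frac1s\sum_{j=0}^{s-1}U^jhh^TU^{-j}=P_V.\tag{4.1}$$
Let $z\in V$ solve $(I-U)^T(I-U)z=h$. The Fourier coefficients of $h$ on $\mathcal K$ have modulus one, so
$$h^Tz=\|(I-U)z\|^2=\chi^2,\qquad\frac{\chi^2}4\le\|z\|^2=\sum_{l\in\mathcal K}\lambda_l^{-2}\le\chi^4.\tag{4.2}$$

**Step 2: the orbit.** Put $\eta_0=\sigma_n/(1+\chi\sigma_1)$. For $0<\eta\le\eta_0$, define
$$v=tf-\frac\eta\chi z,\qquad t=\big(1-\eta^2\|z\|^2/\chi^2\big)^{1/2}.$$
Since $\eta\chi<1$, (4.2) shows that $0<t<1$. The vector $v$ has unit norm, and $\|v-Uv\|=\eta$. The angle $\theta\in(0,\pi/2)$ between $v$ and $Uv$ therefore satisfies
$$\cos\theta=1-\eta^2/2,\qquad\sin\theta=\eta\sqrt{1-\eta^2/4}\ge\eta t,$$
where the inequality uses (4.2).

For all choices of signs, consider the unit vectors
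$$p=\sigma_nf+\sigma_1h+\sum_{i=D'+1}^{n-1}\pm\sigma_iq_i.\tag{4.3}$$
They have the common inner product $\beta=p^Tv=\sigma_nt-\sigma_1\chi\eta$ with $v$. At $\eta=\eta_0$,
$$\beta=\eta_0t-\sigma_1\chi\eta_0(1-t)<\sin\theta,$$
whereas $\beta/\sin\theta\to+\infty$ as $\eta\to0$. By continuity, we can fix $\eta\in(0,\eta_0)$ with
$$0<\beta<\sin\theta<\sqrt\alpha.\tag{4.4}$$
The last inequality holds because $\sin\theta<\eta<\sigma_n$.

**Step 3: the steering rows.** Write $Uv=\cos\theta\,v+\sin\theta\,v'$ with a unit vector $v'\perp v$. The unit vectors $a(\psi)=\sin\psi\,v-\cos\psi\,v'$ satisfy
$$a(\psi)^Tv=\sin\psi,\qquad a(\psi)^TUv=\sin(\psi-\theta).$$

If $\alpha<1$, use (4.4) to choose $\varphi\in(\theta,\pi/2)$ with $\beta<\sqrt\alpha\sin\varphi<\sin\theta$. For large integers $M$, the intermediate value theorem gives $\psi_M\in(0,\theta)$, with $\psi_M\to\theta$, such that
$$\sin\varphi\,\sin(\varphi-\theta)+M\sin\psi_M\,\sin(\psi_M-\theta)=0.\tag{4.5}$$
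If $\alpha=1$, take $\varphi=\psi_M=\theta$, which also satisfies (4.5). In both cases, for large $M$,
$$0<\beta<\sqrt\alpha\sin\varphi\le\sin\psi_M\le\sin\varphi.\tag{4.6}$$

Let the rows of $A_0$ be one copy of $a(\varphi)^T$, $M$ copies of $a(\psi_M)^T$, and $M^2$ copies of each $p^T$ from (4.3). Set $A_j=A_0U^{-j}$, and interleave the rows so that (2.1) produces these blocks.

Suppose that the error is $v$ and the working block is $A_0$. By (4.6), exactly the rows $a(\varphi)^T$ and $a(\psi_M)^T$ are selected. The step is therefore parallel to
$$\sin\varphi\,a(\varphi)+M\sin\psi_M\,a(\psi_M).$$
This nonzero vector lies in $\operatorname{span}\{v,Uv\}$ and is orthogonal to $Uv$ by (4.5). The step projects $v$ onto its orthogonal complement, so the new error is $\cos\theta\,Uv$. The update is homogeneous in the error, and $U^s=I$. By induction, $u_0=v$ implies
$$u_k=(\cos\theta)^kU^kv.$$

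**Step 4: the singular values.** As $M\to\infty$, the fraction of steering rows tends to zero. Averaging over the signs in (4.3) and using (4.1), we get
$$\frac1mA^TA\longrightarrow\sigma_n^2ff^T+\sigma_1^2P_V+\sum_{i=D'+1}^{n-1}\sigma_i^2q_iq_i^T.$$
The limit has eigenvalues $\sigma_1^2,\dots,\sigma_n^2$. In particular, $A$ has full column rank for large $M$. Taking $b=-Av$ and $x_0=0$ then gives $u_0=v$, so $T'=\eta^{-2}$. Finally,
$$\kappa_F+\chi\kappa\longrightarrow\frac{1+\chi\sigma_1}{\sigma_n}=\frac1{\eta_0}<\frac1\eta.$$
Since $\chi\ge\mu$, the required inequality holds for all large $M$. □

We now turn to the choice of parameters. Fix $s$ and $\alpha$. Consider all consistent systems, of any size, with unit rows, $\kappa\le\bar\kappa$ and $\operatorname{sr}(A)\le R$, together with all partitions into $s$ blocks of equal size and all $x_0\in\operatorname{range}(A^T)$. Let $\rho_*$ be the supremum of $\limsup_k\|u_k\|^{1/k}$ over this class, and define $T_*$ by $\rho_*=1-1/(2T_*)$.

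**Corollary 1.** *Let $s\ge2$ and $R\ge3$ be integers, let $\bar\kappa>1$, and let $1/((R-1)\bar\kappa^2)\le\alpha\le1$. Then*
$$1-\frac2R\ \le\ \frac{T_*}{\bar\kappa^2(\sqrt R+\mu_s)^2}\ \le\ 1+\frac2{\bar\kappa^2}.\tag{4.7}$$
*As $R,\bar\kappa\to\infty$, uniformly in these $\alpha$, the worst-case time constant measured in sweeps satisfies*
$$\min_{s\ge2}\frac{T_*}s=(1+o(1))\frac2{\sqrt3}\,\bar\kappa^2\sqrt R,$$
*and every minimizer satisfies $s=(1+o(1))\sqrt{12R}$.*

*Proof.* The upper bound follows from (3.3), (3.1) and $\kappa_F\le\bar\kappa\sqrt R$.

For the lower bound, apply Theorem 4 with $n=R$, $D=R-1$ and $\sigma_1/\sigma_n=\kappa'\in(1,\bar\kappa)$. For $\kappa'$ close to $\bar\kappa$,
$$\sigma_n^{-2}=(R-1)\kappa'^2+1\ge(R-1)\bar\kappa^2,$$
so $\alpha$ is admissible. The resulting matrices have stable rank at most $n=R$, and they satisfy $\kappa<\bar\kappa$ once their singular values are close enough to the prescribed ones. Also $\mu^2\ge(1-2/R)\mu_s^2$, because $5/(4(R-1))\le2/R$. Passing to the limit and letting $\kappa'\to\bar\kappa$ gives
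$$T_*\ge\bar\kappa^2(\sqrt{R-1}+\mu)^2\ge(1-2/R)\,\bar\kappa^2(\sqrt R+\mu_s)^2.$$

Put $y=s/\sqrt{12R}$. Since $(s-1)/\sqrt{12}\le\mu_s\le s/\sqrt{12}$, (4.7) implies, uniformly in $s$ and $\alpha$,
$$\frac{T_*}s=(1+o(1))\,\bar\kappa^2\sqrt{\frac R{12}}\;\frac{(1+y)^2}y.$$
The last factor equals $4+(y-1)^2/y$, which proves the remaining assertions. □

**Remark 2.** A sweep costs $O(mn)$ operations, as does one FGBK iteration. The optimal $s$ thus improves on the unpartitioned guarantee, which is of order $\bar\kappa^2R$, by a factor of order $\sqrt R$. Within the stated range, $\alpha$ has no leading-order effect on the worst case. These conclusions concern a class with unrestricted $m$, and the extremal matrices have many repeated rows. For a particular matrix, a small $\alpha$ can reduce $L$, and Theorem 3 can justify a larger $s$.

### 4.2. Comparison with the classical Kaczmarz algorithm

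**Example 1.** The term $\nu_s$ cannot be deleted from (3.3). Take the familiar system in $\mathbb R^2$ whose blocks are single unit rows, normal to the lines at angles $(j+1)\pi/s$ for $0\le j<s$. Then $\kappa=1$ and $\kappa_F=\sqrt2$. Starting from $u_0=(1,0)^T$, every step multiplies the error norm by $\cos(\pi/s)=1-1/(2\nu_s)$. For large $s$, we have $\nu_s\ge s^2/\pi^2>(\sqrt2+\mu_s)^2$.

**Example 2.** Let $K$ be an integer with $1\le K\le s/5$, and let $H_K=\sum_{l=1}^K1/l$. We construct a $4s\times2s$ matrix with unit rows, $\kappa<1.6$ and $s$ blocks of four rows, together with an initial error such that, for every $\alpha\in(0,1]$,
$$\|u_{k+s}\|^2\ge\Big(1-\frac{2\pi^2K}{sH_K^2}\Big)\|u_k\|^2,\qquad k\ge0.\tag{4.8}$$
For this matrix, Theorem 3 gives the reverse inequality with $2\pi^2$ replaced by a positive absolute constant.

Define $\tilde v\in\mathbb R^s$ by
$$\tilde v_j=\sum_{l=1}^K\frac{1-\cos(2\pi lj/s)}{\sin(\pi l/s)},\qquad 0\le j<s.$$
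Its constant component gives $\|\tilde v\|^2\ge s^3H_K^2/\pi^2$. The vector $(I-U)\tilde v$ has exactly $2K$ nonzero Fourier coefficients, each of squared modulus $s$. With $v=\tilde v/\|\tilde v\|$ and $\rho=v^TUv$, we obtain
$$0<1-\rho\le\frac{\pi^2K}{s^2H_K^2}<\frac1{2K}.\tag{4.9}$$

Put $g=(v-\rho Uv)/\sqrt{1-\rho^2}$, which is a unit vector, and $\delta=K/s$. Let block $j$ consist of two copies of $(e_j^T,\,0)$ and the two rows
$$\big(\sqrt\delta\,(U^jg)^T,\ \pm\sqrt{1-\delta}\,e_j^T\big).$$
At the error $(U^jv,0)$, the first two residuals vanish because $v_0=0$. The last two are equal and nonzero. The step is therefore parallel to $(U^jg,0)$, and it produces the error $\rho(U^{j+1}v,0)$. Starting from $u_0=(v,0)$, we get $\|u_k\|=\rho^k$. Now (4.8) follows from (4.9) and Bernoulli's inequality.

It remains to estimate the singular values. The Fourier coefficients of $v$ satisfy $\lambda_l|\hat v_l|^2\le(1-\rho)/K$. Hence
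$$|\hat g_l|^2=\frac{(1-\rho)^2+\rho\lambda_l}{1-\rho^2}|\hat v_l|^2\le\frac{1-\rho}{1+\rho}+\frac{\rho}{(1+\rho)K}\le\frac1K.$$
The circulant matrix $G=\sum_jU^jgg^TU^{-j}$ has eigenvalues $s|\hat g_l|^2\le1/\delta$. Thus
$$A^TA=2(I+\delta G)\oplus2(1-\delta)I$$
has its spectrum in $[8/5,4]$, and $\kappa<1.6$.

The vector $g$ has at most $2K+1$ nonzero Fourier coefficients, so $|e_0^Tg|\le\sqrt{(2K+1)/s}<4/5$. The nonzero eigenvalues of $e_0e_0^T+gg^T$ are $1\pm|e_0^Tg|$. It follows that $\sigma_{\min}^2(A_j)\ge2\delta/5$. Theorem 3 therefore applies with $L\le4$ and $\gamma=\min\{s,10s/K\}$, and its denominator is $O(sH_K^2/K)$, as claimed.

For $K=1$, VGBK needs a number of sweeps of order $s$ to halve the error. On the same matrix, the classical Kaczmarz algorithm needs only $O(\log^2s)$ sweeps, by [15] or by Theorem 3 with single-row blocks. The logarithmic bounds for single rows therefore do not extend to VGBK without a condition on the blocks. For $K=\lfloor s/5\rfloor$, the example shows that the logarithm in Theorem 3 is necessary, as Oswald [14] found for SOR.

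## 5. Conclusions

We have replaced the iterate-dependent estimate of [20] by an explicit linear rate that holds for all partitions with $s\ge2$ and all thresholds. For the class of systems and thresholds in Corollary 1, the rate is asymptotically exact, including its constant, and the worst-case optimal number of blocks is asymptotic to $\sqrt{12R}$. We have not determined the exact worst case for a prescribed block size, nor the rate attainable when the partition is optimized for each matrix.
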